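# Memory and attenuation of a supCBI streamflow routed along a river reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what a river reach does to a long-memory discharge. The inflow is a superposition of continuous-state branching processes with immigration (a supCBI process) with a positive baseflow and four finite jump moments. Its density of reversion speeds is bounded by a multiple of $r^{\alpha-1}$ and is asymptotic to such a multiple at the origin, with $\alpha>1$. It is routed by the nonlinear kinematic wave through a uniform power-law channel without lateral inflow. First, the memory is inherited: at lags $\tau$ that are long compared with the travel time, the autocovariance at distance $x$ equals that at the inlet up to a relative error $O(x/\tau)$. Second, we obtain the large-distance asymptotics of the variance, with constants, for every $\alpha>1$. The variance decays as $x^{-2/3}$ for $\alpha>2$, as $x^{-2(\alpha-1)/(2\alpha-1)}$ for $3/2<\alpha<2$, and as $x^{1-\alpha}$ for $\alpha<3/2$, with logarithmic factors at the two thresholds. Below $3/2$, the variance is carried by rare slow floods and is much larger than the square of a typical fluctuation. The minimized variance in a cost-constrained water abstraction problem obeys the same laws.

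## 1. Introduction

### 1.1 Background

River discharge often has a polynomially decaying autocorrelation function (ACF). Yoshioka, Tanaka, Yoshioka and Hashiguchi [1] described it by the supCBI process [2], a self-exciting extension of the superposition of Ornstein–Uhlenbeck processes (supOU process) [3], and solved a static control problem for its variance. They fitted the process separately at many points of a hydrodynamically simulated reach and compared these points as abstraction sites. The variance changed along the reach, whereas the fitted memory hardly did [1, Section 4.3].

The discharges at these points are not separate objects, because each is a nonlinear transform of the discharge upstream. One may therefore ask why the memory should survive this transform, and how the memory governs the variance that remains downstream. The simplest nonlinear model of a reach is the kinematic wave [4], in which high flows overtake low flows and form shocks. It is a scalar conservation law, so the closest earlier work concerns Burgers turbulence, with time there playing the role of distance here.

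For white noise data, the decay exponent $2/3$ is due to Burgers [5], and the one-point law is Chernoff's distribution [6]. Gurbatov et al. [7] studied Gaussian data with power-law correlations. They derived the *permanence of large eddies*, namely the persistence of the correlation tail, by asymptotic expansions. For a covariance of order $\tau^{1-\alpha}$ with $1<\alpha<2$, this principle combined with self-similarity gives the decay exponent $2(\alpha-1)/(\alpha+1)$. Scaling limits of the viscous equation with shot noise data appear in [8], and shocks generated by stable and Lévy noise are described in [9, 10]. The exponent $2(\alpha-1)/(2\alpha-1)$ follows from the scale invariance of stable noise, and it also occurs for heavy-tailed Poisson potentials [11, 12]. In such scale-invariant models the solution has a power-law tail, and its variance can be infinite.

These results do not determine the variance of a routed supCBI process. This process has a finite variance, but its time integral can have a stable limit. For supOU processes, the moments of that integral are known not to follow the scaling of its limit law [13].

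### 1.2 Objective and contribution

We answer both questions for a uniform power-law channel without lateral inflow. **Proposition 1** bounds the change in the autocovariance explicitly, at every distance and at every lag exceeding the travel time. It is a non-asymptotic form of the permanence of large eddies for a non-Gaussian inflow and a non-quadratic flux.

Under the moment and density conditions of **Assumption 1**, **Propositions 2 and 3** give the limit law of the downstream discharge and the asymptotics of its variance for all $\alpha>1$. The Gaussian decay exponent fails for every $1<\alpha<2$, although the correlation tail persists. For $\alpha\le3/2$, the stable scaling also fails to give the variance. To our knowledge, the covariance bound and these variance asymptotics are new. The exponents for $\alpha>3/2$ are those suggested by the scale-invariant models cited above. The proofs use the standard localization of a maximizer [14] and the one-big-jump principle [15], together with a representation of the cumulative inflow as a conditional expectation of a Lévy process.

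**Section 2** sets up the model, and **Section 3** states the main results. **Section 4** applies them to the control problem of [1], and **Section 5** concludes. All proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 Discharge

Fix $A>0$, $B\ge0$ and a baseflow $\underline Q>0$. Let $\nu$ be a nonzero measure on $(0,\infty)$ with moments $M_k=\int z^k\nu(\mathrm dz)$. We assume $M_1,M_2<\infty$ and $D=1-BM_1>0$. Let $\pi$ be a probability measure on $(0,\infty)$ with $\int r^{-1}\pi(\mathrm dr)<\infty$.

We use the cluster construction of branching processes with immigration [16]. Let $X$ start from $X(0)=z$, have drift $-X$, and jump with intensity $BX\nu(\cdot)$. Put $X=0$ on $(-\infty,0)$. Write $\mathbb P_z$ for its law and $\mathbf N=\int\nu(\mathrm dz)\mathbb P_z$. A *flood* is a point $\xi=(s,r,X)$ of a Poisson process with intensity $\lambda=A\,\mathrm ds\,\pi(\mathrm dr)\mathbf N(\mathrm dX)$. The inflow is

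$$Q(0,t)=\underline Q+Y_t,\qquad Y_t=\sum_\xi y_\xi(t),\qquad y_\xi(t)=X(r(t-s)).\tag{1}$$

The part $Y_t(\mathrm dr)$ with speeds in $\mathrm dr$ decays at rate $r$ and jumps with intensity $(A\pi(\mathrm dr)+rBY_t(\mathrm dr))\nu(\mathrm dz)$. Thus $Y$ is the stationary supCBI process of [1, 2], and $B=0$ gives a supOU process.

We recall some elementary facts. Given $X$ up to time $u\ge0$, the mean of $X(u+v)$ is $e^{-Dv}X(u)$, and the mean variation of $X$ on $(u,u+v]$ is at most $2vX(u)$. Also, $\mathbf N[X(u)^2]=O(e^{-Du})$. The total mass $Z=\int X(u)\mathrm du$ equals the sum of all jumps, including the initial one. Hence $\sup X\le Z$, and the total variation of $X$ is $2Z$.

By the Lamperti transform [17], $\mathbb E_ze^{-\theta Z}=e^{-z\Psi^{-1}(\theta)}$ with $\Psi(\theta)=\theta-B\int(1-e^{-\theta z})\nu(\mathrm dz)$. Differentiation gives

$$\mathbf N[Z]=M_1/D,\qquad \mathbf N[Z^2]=M_2/D^3,\qquad \mathbf N[Z^4]<\infty\ \text{ if }M_4<\infty.\tag{2}$$

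In particular, $Y$ has locally bounded variation. The mean and autocovariance of the inflow are

$$m=\underline Q+\frac{AM_1}{D}\int\frac{\pi(\mathrm dr)}r,\qquad R_0(\tau)=\frac{AM_2}{2D^2}\int\frac{e^{-Dr\tau}}r\pi(\mathrm dr).\tag{3}$$

***Assumption 1:*** *$M_4<\infty$, and $\pi$ has a density $\varpi$ such that, for some $\alpha>1$ and $c>0$, the function $r^{1-\alpha}\varpi(r)$ is bounded and tends to $c$ as $r\to0$.*

Under this assumption, $R_0(\tau)$ is asymptotic to a positive multiple of $\tau^{1-\alpha}$.

### 2.2 Routing

The discharge at distance $x>0$ is the entropy solution of

$$\partial_tH(Q)+\partial_xQ=0,\qquad H(Q)=H_0Q^\gamma,\quad H_0>0,\quad 0<\gamma<1,\tag{4}$$

where $H$ is the wetted area. Manning's law for a wide channel gives $\gamma=3/5$. Let $g$ be the inverse function of $H'$, and put $H^*(p)=\max_{z>0}\{H(z)-pz\}$, so that $(H^*)'=-g$. The longest travel time through the reach is

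$$w=\bar px,\qquad \bar p=H'(\underline Q).$$

For a locally bounded inflow $f\ge\underline Q$, the Lax–Oleinik formula gives the stored volume and the outflow:

$$\mathcal V_x[f](t)=\min_{0<p\le\bar p}\Big\{\int_{t-px}^tf(s)\,\mathrm ds+xH^*(p)\Big\},\qquad \mathcal Q_x[f](t)=g(p^*(t)).\tag{5}$$

Here $p^*(t)$ is the smallest minimizer. Values $p>\bar p$ are never optimal. We use four properties.

- **(R1)** $\mathcal Q_x$ commutes with time shifts, and $\mathcal Q_x[f](t)$ depends only on $f$ on $[t-w,t]$.
- **(R2)** If $f\le f'$, then $\mathcal Q_x[f]\le\mathcal Q_x[f']$.
- **(R3)** The function $t-xp^*(t)$ is nondecreasing, and the minimizer is unique for almost every $t$.
- **(R4)** $\int_t^{t'}\mathcal Q_x[f]=\int_t^{t'}f-\mathcal V_x[f](t')+\mathcal V_x[f](t)$.

The first two follow directly from (5), since increasing $f$ adds a nondecreasing function of $p$ to the objective. The last two are classical [18, Sections 3.3–3.4]. That theory applies because, on bounded time intervals, only a compact range of discharges matters.

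We set $Q(x,t)=\mathcal Q_x[\underline Q+Y](t)$. This process is stationary in $t$. Its autocovariance is $R_x(\tau)$, and its variance is $\mathrm{Var}(x)=R_x(0)$.

### 2.3 Optimization problem

We place the controller of [1] at distance $x$. In the Water Abstracting case with zero shift, it adds to the discharge the stationary solution $C_t$ of

$$\mathrm dC_t=-h\{C_t+(1-q)Q(x,t)\}\,\mathrm dt.\tag{6}$$

The fraction $q\in(0,1)$ of the mean flow left in the river is prescribed, and $h>0$ is to be chosen. Given $\bar K>0$, the minimized variance is

$$J^*(x)=\inf\big\{\mathrm{Var}[Q(x,t)+C_t]:\ h>0,\ \mathbb E[(\mathrm dC_t/\mathrm dt)^2]\le\bar K\big\}.\tag{7}$$

The case $x=0$ is the problem solved in [1].

## 3. Discharge along the reach

### 3.1 Inheritance of the memory

The first result does not need Assumption 1. It is proved in **Appendix A.1**.

***Proposition 1:*** *For every $x>0$, we have $\mathbb E[Q(x,t)]=m$. For every $\tau\ge w$,*

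$$|R_x(\tau)-R_0(\tau)|\le Aw\Big(\frac{6mM_1}D+\frac{4M_2}{D^3}\Big)\int e^{-Dr(\tau-w)}\pi(\mathrm dr).\tag{8}$$

*Under Assumption 1, there is consequently a constant $C$ such that $|R_x(\tau)/R_0(\tau)-1|\le Cx/\tau$ for all $x>0$ and $\tau\ge\max\{2w,1\}$.*

The integral in (8) lacks the factor $r^{-1}$ present in (3), which gains one power of $\tau$. Both the exponent and the prefactor of the covariance tail are therefore preserved. The reason is that a slow flood acts on the reach like a change of baseflow, and conservation of mass forces the mean response to such a change to be linear.

***Remark 1:*** The bound (8) also holds for a finite chain of different uniform channels with constant lateral inflows at the junctions. In that case $w$ is the sum of the travel times and $m$ is the mean at the outlet. Indeed, the proof uses only (R1), (R2) and the mean bounds of Lemma A.1, all of which pass to compositions.

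### 3.2 Typical fluctuations

A flood has volume $V=Z/r$. Let $\Pi$ be the image of $A\pi\otimes\mathbf N$ under this map, and let $\kappa=-H''(m)>0$. Under Assumption 1 with $\alpha\le2$, dominated convergence gives

$$\Pi((b,\infty))\sim c_\Pi b^{-\alpha}\quad(b\to\infty),\qquad c_\Pi=Ac\,\mathbf N[Z^\alpha]/\alpha.\tag{9}$$

For $\alpha>2$, put $\sigma^2=\int V^2\Pi(\mathrm dV)=AM_2D^{-3}\int r^{-2}\pi(\mathrm dr)$. Define

$$a_x=\begin{cases}2c_\Pi^{1/(2\alpha-1)}(2\kappa x)^{-(\alpha-1)/(2\alpha-1)},&1<\alpha<2,\\ 2(\tfrac23c_\Pi\log x)^{1/3}(2\kappa x)^{-1/3},&\alpha=2,\\ 2\sigma^{2/3}(2\kappa x)^{-1/3},&\alpha>2.\end{cases}\tag{10}$$

For $\alpha<2$, let $L$ be the two-sided, mean-zero, spectrally positive stable process with Lévy tail $z^{-\alpha}$. For $\alpha\ge2$, let $L$ be a standard two-sided Brownian motion. Let $\zeta_\alpha$ be the almost surely unique maximizer of $L(u)-u^2$. For $\alpha\ge2$ it has Chernoff's distribution, with $\mathbb E\zeta_\alpha^2\approx0.2636$ [19].

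***Proposition 2:*** *Under Assumption 1, $(Q(x,t)-m)/a_x$ converges in law to $\zeta_\alpha$ as $x\to\infty$.*

The proof is in **Appendix A.3**.

### 3.3 Attenuation of the variance

The limit law shows no transition at $\alpha=3/2$, but the variance does. The following main result is proved in **Appendices A.4 and A.5**.

***Proposition 3:*** *Under Assumption 1, the following hold as $x\to\infty$.*

*(a) If $1<\alpha<3/2$, then $\mathrm{Var}(x)\sim C_*x^{1-\alpha}$, where*

$$C_*=Ac\int_0^\infty\rho^{\alpha-2}\,\mathbf N\Big[\int_{\mathbb R}\big(\mathcal Q_\rho[m+X](t)-m\big)^2\mathrm dt\Big]\mathrm d\rho\in(0,\infty).\tag{11}$$

*(b) If $\alpha=3/2$, then $\mathrm{Var}(x)\sim c_\Pi(2\kappa x)^{-1/2}\log x$.*

*(c) If $\alpha>3/2$, then $\mathbb E\zeta_\alpha^2<\infty$ and $\mathrm{Var}(x)\sim\mathbb E[\zeta_\alpha^2]\,a_x^2$.*

Thus $\mathrm{Var}(x)/a_x^2\to\infty$ exactly when $\alpha\le3/2$. The constant (11) is obtained by routing a single flood over the constant mean flow. It involves the shape of the flood and the function $H$, whereas the constants in (b) and (c) involve only the flood volumes and the curvature $\kappa$.

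***Remark 2:*** The threshold has a simple heuristic explanation, which is not used in the proofs. A flood of volume $V\ll x$ turns into a triangular wave whose squared excess integrates to a multiple of $V^{3/2}x^{-1/2}$. The integral of $V^{3/2}$ against $\Pi$ diverges exactly when $\alpha\le3/2$. Below the threshold, floods with $V$ of order $x$ dominate. These last as long as the travel time and are only partly flattened.

## 4. Applications

### 4.1 Water abstraction

Proposition 5 of [1] bounds the controlled variance from below by $q^2$ times the inflow variance. Far downstream, this bound is asymptotically attained with any positive budget (**Appendix A.6**).

***Proposition 4:*** *Under Assumption 1, for fixed $q\in(0,1)$ and $\bar K>0$, we have $J^*(x)\sim q^2\,\mathrm{Var}(x)$ as $x\to\infty$.*

Hence **Proposition 3** also describes how the optimized performance depends on the location of a distant abstraction site.

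### 4.2 Fitted parameters

The Gamma measure $\pi$ and the tempered stable measure $\nu$ fitted in [1] satisfy Assumption 1, and the fitted baseflows are positive. At the most upstream point, [1, Tables C.1 and C.2] report $\alpha=2.329$ before, and $\alpha=1.865$ after, the idling of a hydropower station. These inflows lie in different regimes of our model. The first has a Chernoff limit and decay exponent $2/3$. The second has a stable-driven limit and decay exponent about $0.634$.

**Proposition 1** is consistent with the nearly constant values of $\alpha$ found along that reach. We do not claim that the large-distance laws describe its 16 km, where lateral inflows are substantial and the variance increases downstream.

## 5. Conclusion

Kinematic routing through a uniform power-law channel preserves the covariance tail of a supCBI inflow satisfying Assumption 1. The exponent of that tail then determines how the variance, and the minimized variance under water abstraction, decay with distance. There are transitions at $\alpha=2$ and $\alpha=3/2$, and the latter is invisible in the scaling of typical fluctuations.

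Hydraulic diffusion and random lateral inflows were not treated, and we obtained no convergence rates in **Propositions 2–4**. Random lateral inflows seem the most interesting extension, because they supply variance while the shocks remove it.

## Appendix A

The letter $C$ denotes constants that do not depend on $x$ and may change between lines.

### A.1 Proof of Proposition 1

***Lemma A.1:*** *Let $f\ge\underline Q$ be a locally bounded random inflow with finite mean $\mu(t)$. Suppose that for each $\delta>0$ there is a process $f^\delta\ge f$ with the law of $f(\cdot+\delta)$. Then*

$$\mu((t-w)-)\le\mathbb E\,\mathcal Q_x[f](t)\le\mu(t+).$$

*In particular, routing preserves the mean of a stationary inflow.*

*Proof.* By (5), $0\le\mathcal V_x[f^\delta](t)-\mathcal V_x[f](t)\le\int_{t-w}^t(f^\delta-f)$. Taking expectations and using (R4) gives

$$\int_{t-w}^{t-w+\delta}\mu\le\int_t^{t+\delta}\mathbb E\,\mathcal Q_x[f]\le\int_t^{t+\delta}\mu .$$

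The middle integrand is nondecreasing by (R1) and (R2). Apply the upper bound on $[t,t+\delta]$ and the lower bound on $[t-\delta,t]$, and let $\delta\to0$. □

This proves $\mathbb E[Q(x,t)]=m$. Put $F=Q(x,0)$. Let $\bar y_\xi$ and $o_\xi$ be the supremum and the oscillation of $y_\xi$ on $[-w,0]$. For fixed $(r,X)$,

$$\bar y_\xi\le Z,\qquad\int y_\xi(0)\,\mathrm ds=Z/r,\qquad\int o_\xi\,\mathrm ds\le2wZ.\tag{A.1}$$

Since $F\le\underline Q+\sum\bar y_\xi$ and $\bar y_\xi\le y_\xi(0)+o_\xi$, these bounds show that $F\in L^2$.

Let $m_\xi=\mathbb E\,\mathcal Q_x[\underline Q+Y+y_\xi](0)$, with $\xi$ held fixed. Compare $y_\xi$ with its infimum and supremum on $[-w,0]$, using (R1), (R2) and the stationary case of Lemma A.1. This gives

$$\bar y_\xi-o_\xi\le m_\xi-m\le\bar y_\xi.\tag{A.2}$$

Write $Y=Y^-+Y^+$, where $Y^-$ comes from the *old* floods, those with $s\le0$. The variable $F$ depends only on the old floods. Let $o'_\xi$ be the oscillation of $y_\xi$ on $[\tau-w,\tau]$, and set

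$$\Omega=\sum_{\rm old}o'_\xi,\qquad \mathcal I=Aw\int e^{-Dr(\tau-w)}\pi(\mathrm dr).$$

Lemma A.1 applies to $\underline Q+z+Y^+$ for every constant $z\ge0$, because adding the floods born in $(-\delta,0]$ supplies $f^\delta$. Condition on the old floods, and take for $z$ the infimum and the supremum of $Y^-$ on $[\tau-w,\tau]$. We obtain

$$\mathbb E[Q(x,\tau)\mid\text{old}]=\underline Q+\mathbb EY^+_\tau+Y^-_\tau+\Delta,\qquad|\Delta|\le d+\Omega,\tag{A.3}$$

where $d=\mathbb EY^+_\tau-\mathbb EY^+_{\tau-w}\le M_1\mathcal I\le\mathbf N[Z]\,\mathcal I$.

Given the path of an old flood up to time $0$, the mean of $o'_\xi$ is at most $2rw\,y_\xi(0)e^{-Dr(\tau-w)}$, and the mean of $y_\xi(\tau)$ is $y_\xi(0)e^{-Dr\tau}$. Conditioning first and then using (A.1) yields

$$\int_{\rm old}o'_\xi\,\mathrm d\lambda\le2\mathbf N[Z]\mathcal I,\qquad\int_{\rm old}\bar y_\xi o'_\xi\,\mathrm d\lambda\le2\mathbf N[Z^2]\mathcal I,\qquad\int_{\rm old}o_\xi y_\xi(\tau)\,\mathrm d\lambda\le2\mathbf N[Z^2]\mathcal I .$$

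The Mecke formula [20, Theorem 4.1] gives $\mathbb E[F\sum_\xi\phi(\xi)]=\int m_\xi\phi(\xi)\,\mathrm d\lambda$ for $\phi\ge0$. With (A.2), it follows that

$$|\mathrm{Cov}(F,\Delta)|\le\mathbb E[(F+m)(d+\Omega)]\le2md+\int_{\rm old}(2m+\bar y_\xi)o'_\xi\,\mathrm d\lambda\le(6m\mathbf N[Z]+2\mathbf N[Z^2])\mathcal I .$$

Since $R_0(\tau)=\int_{\rm old}y_\xi(0)y_\xi(\tau)\,\mathrm d\lambda$, it also follows that

$$|\mathrm{Cov}(F,Y^-_\tau)-R_0(\tau)|=\Big|\int_{\rm old}(m_\xi-m-y_\xi(0))\,y_\xi(\tau)\,\mathrm d\lambda\Big|\le2\mathbf N[Z^2]\mathcal I .$$

Together with (A.3) and (2), these bounds prove (8). Under Assumption 1, the integral in (8) is at most $C\tau^{-\alpha}$ for $\tau\ge2w$, and $R_0(\tau)\ge\tau^{1-\alpha}/C$ for $\tau\ge1$. □

### A.2 Tail estimates

Assumption 1 is in force from now on. Put $p_0=H'(m)$ and $I=[p_0-\bar p,p_0)$, which contains $0$ in its interior. Define

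$$W(s)=\int_0^s(Y_t-\mathbb EY_t)\,\mathrm dt,\qquad G(z)=g(p_0-z)-m,\qquad\Phi(z)=\int_0^zG\quad(z\in I).$$

Substituting $t=p_0x$ and $s=(p_0-p)x$ in (5) gives

$$Q(x,p_0x)-m=G(S/x),\qquad S=\text{the largest maximizer of }W(s)-x\Phi(s/x)\text{ on }xI.\tag{A.4}$$

We have $G(0)=0$, $G'(0)=1/\kappa$ and $G'\ge1/|H''(\underline Q)|$. Hence $\Phi(z)\sim z^2/(2\kappa)$ at $0$, and $\Phi(z)\ge c_0z^2$ on $I$ for some $c_0>0$. Also, $\Phi(z)\to\infty$ as $z\uparrow p_0$. We abbreviate $Q=Q(x,p_0x)$.

Put

$$\psi(b)=\int\min\{V^2/b^2,\,V/b\}\,\Pi(\mathrm dV),\qquad\alpha'=\begin{cases}\alpha,&\alpha<2,\\7/4,&\alpha\ge2.\end{cases}$$

The function $b\psi(b)$ is nonincreasing, and $b^2\psi(b)$ is nondecreasing. Assumption 1 gives $\psi(b)\le Cb^{-\alpha'}$ for all $b>0$. For $b\ge2$, it also gives $\psi(b)\le Cb^{-2}\log b$ if $\alpha=2$, and $\psi(b)\le Cb^{-2}$ if $\alpha>2$.

***Lemma A.2:*** *Fix $T,b>0$. Call a flood large if $v_\xi=\int_{-T}^Ty_\xi$ exceeds $b$, and small otherwise. Let $W_{\rm sm}$ be the centered contribution of the small floods to $W$. Then*

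$$\lambda(\text{large})\le\frac1b\int_{\rm large}v_\xi\,\mathrm d\lambda\le2T\psi(b),\qquad\mathbb E\sup_{|s|\le T}W_{\rm sm}(s)^2\le8Tb^2\psi(b),\tag{A.5}$$

*and $\mathbb P(\sup_{|s|\le T}|W(s)|>b)\le40T\psi(b)$.*

*Proof.* We have $v_\xi\le V$ and $\int v_\xi\,\mathrm ds=2TV$. This gives the first bound, as well as $\int_{\rm small}v_\xi^2\,\mathrm d\lambda\le2Tb^2\psi(b)$.

Now release the volume $v_\xi$ of each small flood at a single random time in $[-T,T]$, drawn independently with density $y_\xi/v_\xi$. The resulting centered cumulative process has independent increments, and its conditional expectation given the floods is $W_{\rm sm}$. Jensen's inequality, followed by Doob's inequality on each side of $0$, gives $\mathbb E\sup W_{\rm sm}^2\le4\int_{\rm small}v_\xi^2\,\mathrm d\lambda$.

Finally, $\mathbb E\sup|W-W_{\rm sm}|\le2\int_{\rm large}v_\xi\,\mathrm d\lambda$. Apply Markov's inequality to both parts at level $b/2$. □

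***Lemma A.3:*** *For all $x,T,v>0$,*

$$\mathbb P(|S|>T)\le CT\psi(T^2/x),\tag{A.6}$$

$$\mathbb P(|Q-m|>v)\le Cx^{1-\alpha'}\min\{v^{1-2\alpha'},v^{-3}\}.\tag{A.7}$$

*Proof.* Comparison with $s=0$ shows that $W(S)\ge c_0S^2/x$. Splitting according to $2^jT<|S|\le2^{j+1}T$ and using Lemma A.2, we get

$$\mathbb P(|S|>T)\le C\sum_{j\ge0}2^jT\psi(c_04^jT^2/x)\le CT\psi(T^2/x)\sum_{j\ge0}2^{-j}.$$

For $v$ in any fixed bounded range, $|Q-m|>v$ implies $|S|>vx/C$. Thus (A.7) holds in that range.

For large values, let $z\ge m$ and $\ell=xH'(z)$. If $Q(x,t)>2z$, then $p^*<H'(2z)$. Comparing $p^*$ with $p=H'(z)$ in (5) gives

$$\int_{t-\ell}^tQ(0,s)\,\mathrm ds\ge x\int_{H'(2z)}^{H'(z)}g(p)\,\mathrm dp\ge(1-2^{\gamma-1})z\ell .$$

Hence $\mathbb P(Q>2z)\le Cz^{-4}\,\mathbb E(W(\ell)/\ell)^4$ for all $z$ above a fixed level.

The average of $y_\xi$ over $[0,\ell]$ is at most $Z\min\{1,(r\ell)^{-1}\}$, and its integral in $s$ is $Z/r$. For $j=2,4$, the $j$th cumulant of $W(\ell)/\ell$ is therefore at most

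$$A\mathbf N[Z^j]\int r^{-1}\min\{1,(r\ell)^{-1}\}\,\pi(\mathrm dr)\le C\min\{1,\ell^{1-\alpha'}\}.$$

The fourth moment is thus at most $C\ell^{1-\alpha'}=Cx^{1-\alpha'}z^{(1-\gamma)(\alpha'-1)}\le Cx^{1-\alpha'}z$. This completes (A.7). □

### A.3 Proof of Proposition 2

The function $\Xi(u)=L(u)-u^2$ is upper semicontinuous and tends to $-\infty$ at both ends, so it attains its maximum. For rationals $u_1<u_2$, its suprema over $[u_2,\infty)$ and $(-\infty,u_1]$ differ by $L(u_2)-L(u_1)$ plus an independent variable. They are almost surely unequal, so the maximizer is unique.

Put $T=\kappa xa_x$ and $b=T^2/(2\kappa x)$. By (10), $b^\alpha=c_\Pi T$ for $\alpha<2$, and $b^2\sim T\int_{V\le b}V^2\Pi(\mathrm dV)$ for $\alpha\ge2$. In all cases $T/x\to0$, $b\to\infty$ and $Tb^{-\alpha}$ is bounded. For $k\ge1$ and large $x$, the bounds on $\psi$ and (A.6) give

$$T\psi(kb)\le Ck^{-\alpha'},\qquad\mathbb P(|S|>kT)\le Ck^{1-2\alpha'}.\tag{A.8}$$

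**Step 1: a Lévy process.** Release the whole volume $V$ of each flood at an independent random time $t_\xi$ with density $y_\xi/V$. The pairs $(t_\xi,V)$ form a Poisson process with intensity $\mathrm dt\,\Pi(\mathrm dV)$. Its centered cumulative process $\widetilde W$ is a two-sided Lévy process, and

$$W(s)=\mathbb E[\widetilde W(s)\mid\text{floods}].\tag{A.9}$$

By the convergence criteria for Lévy processes [21, Theorems 15.14 and 15.17], $\widetilde W(T\cdot)/b$ converges to $L$ in the Skorokhod topology. Splitting the jumps as in Lemma A.2 gives $\mathbb P(\sup_{|u|\le n}|\widetilde W(Tu)|>kb)\le CnT\psi(kb)$. By (A.8), the rescaled suprema are uniformly integrable for each $n$.

**Step 2: for fixed $u$, $\mathbb E|W(Tu)-\widetilde W(Tu)|=o(b)$.** Let $\vartheta_\xi$ be the fraction of the volume of $\xi$ that flows between $0$ and $Tu$, and fix $\eta>0$. The floods with $r<\eta/b$ contribute, in $L^1$, at most

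$$2\int_{r<\eta/b}V\vartheta_\xi\,\mathrm d\lambda\le CT\int_0^{\eta/b}r^{-1}\pi(\mathrm dr)\le C\eta^{\alpha-1}b .$$

The contribution of the other floods has second moment $\int_{r\ge\eta/b}V^2\vartheta_\xi(1-\vartheta_\xi)\,\mathrm d\lambda$. Here $\vartheta_\xi(1-\vartheta_\xi)$ is the probability that one release time lies in the interval and an independent copy does not. Its integral in $s$ is at most the mean distance between the copies, which is at most $2(rZ)^{-1}\int vX(v)\,\mathrm dv$. The second moment is therefore at most

$$2A\,\mathbf N\Big[Z\int vX(v)\,\mathrm dv\Big]\int_{\eta/b}^\infty r^{-3}\pi(\mathrm dr).$$

The $\mathbf N$-integral is finite because $\mathbf N[X(v)X(v')]\le Ce^{-D\max\{v,v'\}}$. The last integral is $o(b^2)$ by dominated convergence, since $\int r^{-1}\pi(\mathrm dr)<\infty$. Letting $\eta\to0$ finishes this step.

**Step 3: suprema.** Put $\Xi_x(u)=W(Tu)/b-u^2$, and define $\widetilde\Xi_x$ from $\widetilde W$ in the same way. Let $U$ be a compact interval and $U_0\subset U$ a finite set. Jensen's inequality with (A.9), followed by Steps 1 and 2, gives

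$$0\le\mathbb E\big[\sup_U\Xi_x-\max_{U_0}\Xi_x\big]\le\mathbb E\sup_U\widetilde\Xi_x-\mathbb E\max_{U_0}\Xi_x\longrightarrow\mathbb E\big[\sup_U\Xi-\max_{U_0}\Xi\big].$$

The limit can be made arbitrarily small by the choice of $U_0$. The finite-dimensional laws of $\Xi_x$ converge by Steps 1 and 2. Hence its suprema over finitely many compact intervals converge jointly in law to those of $\Xi$. This remains true when $u^2$ is replaced by the actual penalty $x\Phi(Tu/x)/b$, which tends to $u^2$ locally uniformly.

**Step 4: the maximizer.** Let $k>|u|$. If $-k\le S/T\le u$, then the supremum of the objective on $[-k,u]$ is at least its supremum on $[u,k]$. By Step 3, (A.8) and the uniqueness of $\zeta_\alpha$,

$$\limsup_{x\to\infty}\mathbb P(S/T\le u)\le\mathbb P(\zeta_\alpha\le u)+\mathbb P(|\zeta_\alpha|>k)+Ck^{1-2\alpha'}.$$

The same argument applies to $\{S/T\ge u\}$. Letting $k\to\infty$ shows that $S/T$ converges in law to $\zeta_\alpha$. The proposition follows from (A.4) and $G'(0)=1/\kappa$. □

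### A.4 The effect of one large flood

Let $\alpha<2$ and $x\to\infty$. For a scale $T=T(x)$, now put

$$b=T^2/x,\qquad\varepsilon=Tb^{-\alpha}=x^\alpha T^{1-2\alpha},\qquad\Lambda=Ac\,\rho^{\alpha-1}\mathrm d\rho\,\mathrm ds\,\mathbf N(\mathrm dX).$$

We consider two cases, in both of which $\varepsilon\to0$ and $b\to\infty$.

- **(i)** $T=x$. Put $\chi(u)=\int_0^uX(\rho(t-s))\,\mathrm dt$ and $\Phi_\infty=\Phi$ on $I$.
- **(ii)** $T/x\to0$ and $\varepsilon\to0$. Put $\chi(u)=(Z/\rho)(\mathbf 1_{u\ge s}-\mathbf 1_{0\ge s})$ and $\Phi_\infty(u)=u^2/(2\kappa)$ on $\mathbb R$.

The maximizer $u^*$ of $\chi-\Phi_\infty$ is unique $\Lambda$-almost everywhere. In (i), this follows from (R1) and (R3). In (ii), we have $u^*=s\,\mathbf 1\{0<s<\sqrt{2\kappa Z/\rho}\}$ almost everywhere.

***Lemma A.4:*** *In both cases, $\varepsilon^{-1}\mathbb E\,\phi(S/T)\to\int\phi(u^*)\,\mathrm d\Lambda$ for every bounded continuous $\phi$ that vanishes near $0$.*

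*Proof.* Fix $k>\bar p$ and restrict the maximization to $|u|\le k$, where $u$ is time divided by $T$. In (i), this changes nothing. In (ii), it changes both sides by $O(k^{1-2\alpha})$, by (A.6) and the formula for $u^*$. It therefore suffices to treat fixed $k$.

The scaled penalty $\Phi_x(u)=x\Phi(Tu/x)/b$ is at least $c_0u^2$. It equals $\Phi_\infty$ in (i) and tends to it uniformly in (ii). For a continuous path $f$, write $u_x(f)$ for the largest restricted maximizer of $f-\Phi_x$. Choose $\delta>0$ such that $\phi(u)=0$ whenever $c_0u^2\le\delta$. Then $\phi(u_x(f))=0$ if $f(0)=0$ and $\sup|f|\le\delta$.

Fix $\eta\in(0,\delta)$ and apply Lemma A.2 with $(kT,\eta b)$ in place of $(T,b)$. Write

$$\frac{W(Tu)}b=\sum_{\rm large}\chi_\xi(u)+\Delta(u),\qquad\chi_\xi(u)=\frac1b\int_0^{Tu}y_\xi .$$

The remainder $\Delta$ is independent of the large floods. By (A.5), the large floods have total intensity $O(\varepsilon\eta^{-\alpha})$ and a scaled compensator of size $O(\varepsilon\eta^{1-\alpha})$. The scaled supremum of $|W_{\rm sm}|$ has second moment $O(\varepsilon\eta^{2-\alpha})$. Hence $\sup|\Delta|\to0$ in probability, and $\mathbb P(\sup|\Delta|>\delta)\le C\varepsilon\eta^{2-\alpha}$ for large $x$, with $C$ independent of $\eta$.

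Separating the events with no, one, and several large floods gives

$$\limsup_{x\to\infty}\frac1\varepsilon\Big|\mathbb E\,\phi\big(u_x(W(T\cdot)/b)\big)-\int_{\rm large}\mathbb E\,\phi\big(u_x(\chi_\xi+\Delta)\big)\,\mathrm d\lambda\Big|\le C\eta^{2-\alpha}.\tag{A.10}$$

In the integral, write the birth time as $Ts$ and the speed as $\rho/b$. With $\theta=x/T$,

$$\varepsilon^{-1}\mathrm d\lambda=Ab^{\alpha-1}\varpi(\rho/b)\,\mathrm d\rho\,\mathrm ds\,\mathbf N(\mathrm dX),\qquad\chi_\xi(u)=\theta\int_0^uX(\theta\rho(t-s))\,\mathrm dt .$$

The factor $b^{\alpha-1}\varpi(\rho/b)$ tends to $c\rho^{\alpha-1}$ and is at most $C\rho^{\alpha-1}$.

We claim that $u_x(\chi_\xi+\Delta)\to u^*$ in probability for almost every $(s,\rho,X)$. In (i), $\chi_\xi=\chi$, and a unique maximizer is stable under uniformly small perturbations. In (ii), $\chi_\xi$ is nondecreasing, is constant to the left of $s$, and tends to $\chi$ uniformly outside every neighborhood of $s$. The claim then follows from the explicit form of $\chi$.

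If $\phi(u^*)\ne0$, then $\chi(k)-\chi(-k)>\delta>\eta$, so the flood is eventually large. The integrand, including the indicator of being large, therefore converges almost everywhere to $Ac\rho^{\alpha-1}\phi(u^*)$. It is bounded by

$$C\eta^{-1}\{\chi_\xi(k)-\chi_\xi(-k)\}\,\mathbf 1\{Z/\rho>\eta\}\,\rho^{\alpha-1}.$$

These bounds converge almost everywhere. The integral in $s$ of the difference in braces is $2kZ/\rho$, both for every $\theta$ and in the limit. The bounds and their limit thus have the same total integral, which is finite because $\mathbf N[Z^\alpha]<\infty$. By the generalized dominated convergence theorem, the integral in (A.10), divided by $\varepsilon$, tends to $\int\phi(u^*)\,\mathrm d\Lambda$. Let $\eta\to0$. □

### A.5 Proof of Proposition 3

**(a)** In case (i), the substitution used for (A.4) and a rescaling of time in (5) give

$$m+G(u^*)=\mathcal Q_1[m+X(\rho(\cdot-s))](p_0)=\mathcal Q_\rho[m+X](\rho(p_0-s)).$$

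Choose continuous functions $0\le\phi_n(v)\uparrow v^2$, compactly supported in $\mathbb R\setminus\{0\}$ and equal to $v^2$ for $1/n\le|v|\le n$. Lemma A.4, applied to $\phi_n\circ G$, yields

$$x^{\alpha-1}\mathbb E\,\phi_n(Q-m)\to Ac\int_0^\infty\rho^{\alpha-2}\,\mathbf N\Big[\int\phi_n\big(\mathcal Q_\rho[m+X](t)-m\big)\,\mathrm dt\Big]\mathrm d\rho .$$

By (A.7) and $\alpha<3/2$, the quantity $x^{\alpha-1}\mathrm{Var}(x)$ is bounded. It differs from the left-hand side by at most $C(n^{2\alpha-3}+n^{-1})$. Monotone convergence now proves the asymptotic formula and $C_*<\infty$. By (R4), $\int(\mathcal Q_\rho[m+X]-m)\,\mathrm dt=Z>0$, so $C_*>0$.

**(b)** In case (ii), for $z>0$,

$$\Lambda(|u^*|>z)=\int_z^\infty c_\Pi\Big(\frac{s^2}{2\kappa}\Big)^{-\alpha}\mathrm ds .$$

This is continuous in $z$, so Lemma A.4 extends to the indicator of $\{|u|>1\}$. For $\alpha=3/2$, we obtain

$$\mathbb P(|S|>T)\sim\tfrac12c_\Pi(2\kappa x)^{3/2}T^{-2}.$$

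Since $T(x)$ was arbitrary, this holds uniformly for $x^{3/4}\log x\le T\le x/\log x$. For all $T$, (A.6) gives $\mathbb P(|S|>T)\le\min\{1,Cx^{3/2}T^{-2}\}$. Integrating against $2T\,\mathrm dT$, we find

$$\mathbb E\big[S^2;\,|S|\le x/\log x\big]\sim\tfrac14c_\Pi(2\kappa x)^{3/2}\log x .$$

On this event, $Q-m=(1+o(1))S/(\kappa x)$ uniformly. On its complement, $|Q-m|\ge1/(C\log x)$, so (A.7) bounds the contribution to the variance by $Cx^{-1/2}\log\log x$. Dividing the last display by $(\kappa x)^2$ proves (b).

**(c)** Take $T=\kappa xa_x$. Since $2\alpha'-1>2$, (A.8) shows that $(S/T)^2$ is uniformly integrable. On $\{|Q-m|\le1\}$, we have $|Q-m|/a_x\le C|S|/T$. Proposition 2 therefore gives

$$a_x^{-2}\,\mathbb E\big[(Q-m)^2;\,|Q-m|\le1\big]\to\mathbb E\zeta_\alpha^2<\infty .$$

By (A.7), the rest of the variance is $O(x^{1-\alpha'})$. This is $o(a_x^2)$, because $\alpha-1>2(\alpha-1)/(2\alpha-1)$ for $3/2<\alpha<2$, and $3/4>2/3$ for $\alpha\ge2$. □

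### A.6 Proof of Proposition 4

The transfer function from $Q(x,\cdot)$ to $C$ in (6) is $-(1-q)h/(\mathrm i\omega+h)$. By the spectral representation, the controlled variance and the cost are

$$J=q^2\mathrm{Var}(x)+(1-q^2)\mathcal E_x(h),\qquad K=(1-q)^2h^2\mathcal E_x(h),$$

where

$$\mathcal E_x(h)=h\int_0^\infty e^{-h\tau}\{R_x(0)-R_x(\tau)\}\,\mathrm d\tau\in[0,\mathrm{Var}(x)].$$

Thus $J^*(x)\ge q^2\mathrm{Var}(x)$, and $h=1$ is feasible for large $x$. By dominated convergence, it remains to show that $R_x(0)-R_x(\tau)=o(\mathrm{Var}(x))$ for each fixed $\tau>0$.

By (R3), $p^*(\tau)-p^*(0)\le\tau/x$. This difference has mean zero, so $\mathbb E|p^*(\tau)-p^*(0)|\le2\tau/x$. For each $n\ge1$, the function $\min\{g(p),m+n\}$ is bounded and Lipschitz. Also, (A.7) gives $\mathbb E(Q-m-n)_+^2\le Cx^{1-\alpha'}/n$. Hence

$$R_x(0)-R_x(\tau)=\tfrac12\mathbb E\big(Q(x,\tau)-Q(x,0)\big)^2\le\frac{C_n\tau}x+\frac{Cx^{1-\alpha'}}n .$$

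By Proposition 3, $x\,\mathrm{Var}(x)\to\infty$ and $x^{1-\alpha'}=O(\mathrm{Var}(x))$. Divide by $\mathrm{Var}(x)$, let $x\to\infty$, and then let $n\to\infty$. □
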